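# On the Computational Value of the Refine Option in Multicategory Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with a refine option may report a small set of labels instead of one. We show that this option reduces the computational cost of learning, and we quantify the reduction. The task is to match the margin error of the best linear multicategory classifier with penalty at most $s$, using sets of at most $r$ labels. The covariates are bounded, and the distribution is otherwise arbitrary. We give a convex method whose running time is polynomial in the number of classes and whose remaining cost is $\exp\{\tilde O(\sqrt{s/r})\}$ for the $L_2$ penalty and $p^{\tilde O(s/r)}$ for the $L_1$ penalty in dimension $p$. Up to logarithmic factors, both exponents are optimal over all convex Lipschitz surrogates and all fixed kernels. Under the weaker spectral penalty, which allows arbitrarily many classes to be predicted, about $s$ labels suffice for learning in fully polynomial time. For convex methods this threshold is sharp, including its constant. Under a standard worst-case lattice assumption, no polynomial-time algorithm of any kind succeeds with $s^{1-c}$ labels, for any $c>0$.

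## 1 Introduction

Margin-based classifiers replace the misclassification rate by a convex loss so that they can be computed. When the model is misspecified, the replacement has a price: the minimizer of the convex loss may make many more errors than the best classifier in the model. Matching that best classifier under every distribution is called agnostic learning.

Consider two classes, covariates in the unit ball, and a coefficient vector with squared norm at most $s$. Shalev-Shwartz, Shamir and Sridharan (2011) matched the best margin error in time $\exp\{\tilde O(\sqrt s)\}$, where $\tilde O$ hides logarithmic factors. They used polynomial approximation, as did Kalai et al. (2008). Birnbaum and Shalev-Shwartz (2012) saved time by accepting a multiple of the best error. Daniely, Linial and Shalev-Shwartz (2014) proved limits on what convex methods can gain in this way. With many classes, an enumeration in the manner of Ben-David and Simon (2000) costs $\exp\{\tilde O(s)\}$, and we know of no better general bound.

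A multicategory problem allows a different concession. Zhang, Wang and Qiao (2018) equipped angle-based classifiers with a refine option, under which the prediction is a set of plausible labels. They bounded the excess surrogate risk under $L_1$ and $L_2$ penalties as the number of classes $k$ diverges, and argued that refinement makes problems with many classes easier. Their theory does not bound the error of the predicted sets. It also leaves open what an additional label is worth.

Later work on set prediction is mostly statistical; see Chzhen et al. (2021) for a survey, and Charikar and Pabbaraju (2023) and Pabbaraju (2026) for sample complexity. The list perceptron of Moran et al. (2023) is efficient but is designed for separable data. For single labels, efficient agnostic learners with approximate guarantees are known for Gaussian and log-concave covariates (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026). Without such assumptions, even random label noise can be hard for statistical query algorithms (Diakonikolas et al., 2025). To our knowledge, the relation between set size and the running time of agnostic learning has not been determined.

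Our first contribution is a convex method that attains the best single-label margin error, with no approximation factor. Allowing $r$ labels has the effect of dividing the penalty budget by $r$. Even for $r=1$, the method brings the multicategory exponent down to the binary one. Under the spectral penalty, a number of labels independent of $k$ makes the method fully polynomial.

Our second contribution is a set of lower bounds. For convex methods with a fixed feature map, they match the upper bounds as follows.

| Penalty at most $s$ | Set size | Optimal cost of a convex method |
|---|---|---|
| $L_2$ | $r\le s$ | $\exp\{\tilde\Theta(\sqrt{s/r})\}$ |
| $L_1$ | $r\le s$ | $p^{\tilde\Theta(s/r)}$ |
| Spectral, $k\gg s$ | $r\ge(1+c)s$ | polynomial |
| Spectral, $k\gg s$ | $r\le(1-c)s$ | at least $\exp\{\Omega(s^{1/6})\}$ |

For arbitrary algorithms we prove less, but enough to locate the boundary of polynomial time. Under a lattice assumption, it lies at $r=s^{1-o(1)}$ for the $L_2$ and spectral penalties.

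Section 2 defines the problem, and Sections 3 and 4 describe the method and its computation. Section 5 states the main theorems. Section 6 lists what remains open. Complete proofs are in the Appendix.

## 2 Background

Throughout, $Y\in\{1,\dots,k\}$, $X\in\mathbb R^p$, $s\ge2$ and $0<\epsilon\le1/2$. The set size $r$ is a positive integer, and $C$ denotes absolute constants. Running time counts arithmetic operations and observations.

### 2.1 Angle-based Classifiers and the Benchmark

An angle-based classifier (Zhang and Liu, 2014) codes the classes by the vertices $\mathcal Y_j$ of a regular simplex. It compares the angle margins $\langle\mathcal Y_j,f(x)\rangle$. For linear $f$, these have the form
$$t_j(x)=\langle w_j,x\rangle .$$
We work directly with the matrix $W$ whose rows are the $w_j$, and consider three penalties:
$$J_1(W)=\sum_j\|w_j\|_1,\qquad J_2(W)=\sum_j\|w_j\|_2^2,\qquad J_*(W)=\sup_{\|x\|_2\le1}\sum_jt_j(x)^2 .$$
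For $J_1$ we assume $X\in[-1,1]^p$. For $J_2$ and the spectral penalty $J_*$, we assume $\|X\|_2\le1$. For an angle-based $f$, $J_2$ is $k/(k-1)$ times the $L_2$ penalty of Zhang et al. (2018), and $J_1$ is at most four times their $L_1$ penalty. Also $J_*\le J_2$.

Say that class $y$ *wins* at $x$ if $t_y(x)\ge1+\max_{j\ne y}t_j(x)$. For a penalty $J$, the benchmark is
$$\mathrm{OPT}=\inf_{J(W)\le s}\mathrm{pr}(Y\text{ does not win at }X).$$
A procedure *learns with $r$ labels* if it returns a rule $\hat S$ with $|\hat S(x)|\le r$ for all $x$, and if, for every distribution,
$$\mathrm{pr}\{Y\notin\hat S(X)\}\le\mathrm{OPT}+\epsilon. \tag{1}$$
The probability includes the training sample and any randomization. The rule need not be linear.

### 2.2 Convex Methods

A *convex method of size* $\Gamma\ge1$ has four components, all chosen without seeing the data:

- a feature map $\Phi$ into the unit ball of a separable Hilbert space;
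- the predictors $q(x)=a+A\Phi(x)$, of any finite output dimension, with $a$ unrestricted and $\|A\|_{\rm op}\le\Gamma$;
- a nonnegative loss $L(q,y)$ that is convex and 1-Lipschitz in $q$;
- a possibly randomized map from outputs $q$ to sets of at most $r$ labels.

The method *succeeds* if, for every distribution, each predictor with excess $L$-risk at most $1/\Gamma$ in this class satisfies (1). This is the guarantee that an excess risk analysis needs. The size measures both the norm of the predictors and the precision to which the risk must be minimized.

After rescaling, the definition covers the bent hinge loss of Zhang et al. (2018), multicategory support vector machines and multinomial logistic regression, each with any bounded kernel.

### 2.3 A Lattice Problem

Let $u$ be a secret, uniformly random unit vector in $\mathbb R^N$. An observation in the continuous learning with errors problem, $\mathrm{CLWE}_\beta$, is a pair $(G,Z)$ with
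$$Z=2\sqrt N\langle u,G\rangle+E\pmod 1,$$
where $G\sim N(0,I/2\pi)$ and $E\sim N(0,\beta^2/2\pi)$ are independent. The task is to distinguish a source of such observations from the null source, in which $Z$ is uniform and independent of $G$.

Bruna et al. (2021) proved the following. Let $\beta\in(0,1)$, with $1/\beta$ bounded by a polynomial in $N$. Then a polynomial-time algorithm for $\mathrm{CLWE}_\beta$ yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. The *lattice assumption* is that such quantum algorithms do not exist.

## 3 Methodology

### 3.1 A Loss for Sets of a Given Size

For $q\in\mathbb R^k$, define the convex loss
$$\ell_r(q,y)=[1-q_y]_++\Big[\sum_j[q_j]_+-r\Big]_+ .$$
The first term asks for the observed class to be included. The second charges for exceeding the allowance of $r$ labels.

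We convert $q$ to a set by systematic sampling (Madow, 1949). Put
$$v_j=\min(1,[q_j]_+),\qquad u_j=\frac{r\,v_j}{\max(r,\sum_iv_i)} .$$
Place consecutive half-open intervals of lengths $u_1,\dots,u_k$ in $[0,r)$, and draw $\omega$ uniformly from $[0,1)$. Let $S(q)$ consist of the classes whose intervals meet $\omega+\mathbb Z$. One draw of $\omega$ serves for all predictions.

**Proposition 1.** *For all $q$ and $y$, we have $|S(q)|\le r$ and $\mathrm{pr}_\omega\{y\notin S(q)\}\le\ell_r(q,y)$.*

It therefore suffices to search a space that contains, for each admissible $W$, functions satisfying
$$q_j\ge0,\qquad \sum_jq_j\le r,\qquad q_y\ge1\text{ wherever }y\text{ wins}. \tag{2}$$
Such functions have loss zero when the observed class wins. Their loss is at most one elsewhere, however badly $W$ fits the observation.

### 3.2 Polynomials That Retain the Winner

The next result is the main tool for the upper bounds. It shows how the degree needed for (2) decreases as more labels are allowed.

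**Proposition 2.** *Let $A$ be a finite set of classes, let $1\le b_j\le b$ for $j\in A$, let $h\ge1$ be an integer, and let $0<\delta\le1/2$. There are polynomials $Q_j$, $j\in A$, such that on $\prod_{j\in A}[-b_j,b_j]$,*
$$0\le Q_j\le1,\qquad\sum_jQ_j\le h+\delta,$$
*and $Q_y(t)\ge1-\delta$ whenever $t_y\ge1+t_j$ for all $j\ne y$. Their degree is at most*
$$C\Big\{b+\Big(\frac1h\sum_jb_j^2\Big)^{1/2}\Big\}\log^3\frac{2|A|b}{\delta}.$$

The construction perturbs each margin by noise whose density is a polynomial in that margin. It then applies Chebyshev polynomials to the ranks of the perturbed margins. The second step follows the approximation of the OR function by Nisan and Szegedy (1994). The root of a sum of squares is suggested by the variable-time search bound of Ambainis (2010). The algorithm never constructs these polynomials and needs only their existence.

## 4 Optimization and Tuning Parameter Selection

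We use the kernel of Shalev-Shwartz et al. (2011), normalized as
$$K(x,x')=\frac1{2-\langle x,x'\rangle}=\sum_{l\ge0}2^{-l-1}\langle x,x'\rangle^l .$$
For the $L_1$ penalty, we first replace $x$ by $x/\sqrt p$. Let $\mathcal H$ be the associated Hilbert space. Then $K(x,x)\le1$, and a monomial of degree $l$ in orthonormal coordinates has norm at most $2^{(l+1)/2}$.

Given a radius $R$, run stochastic subgradient descent for $\ell_r$ on $\mathcal H^k$. Start from zero, use each of $n$ observations once, and take step size $R/\sqrt n$. Let $\hat q$ be the average iterate and put $\hat S(x)=S\{\hat q(x)\}$. In kernel form this takes $O\{n^2(p+k)\}$ operations.

Subgradients of $\ell_r$ have entries in $[-1,1]$, so the loss is $\sqrt k$-Lipschitz on $\mathcal H^k$. For a $\rho$-Lipschitz convex loss, averaged stochastic subgradient descent with step $B/(\rho\sqrt n)$ has expected excess risk at most $B\rho/\sqrt n$ over the ball of radius $B$ (Shalev-Shwartz and Ben-David, 2014, Theorem 14.8). Taking $B=\sqrt kR$ and using Proposition 1 gives
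$$\mathrm{pr}\{Y\notin\hat S(X)\}\le\inf_{\max_j\|q_j\|_{\mathcal H}\le R}\mathbb E\,\ell_r\{q(X),Y\}+\frac{kR}{\sqrt n}. \tag{3}$$
The only tuning parameter is $R$. The proofs give values for it that do not depend on the distribution.

## 5 Statistical Learning Theory

### 5.1 Set Size and Running Time

**Theorem 1.** *Let $r\le s$. Put $\lambda=\log s$ if $r\ge2$, and $\lambda=\log(s/\epsilon)$ if $r=1$. The method of Section 4 learns with $r$ labels in time*
$$\mathrm{poly}(k,p,1/\epsilon)\cdot\exp\{C\lambda^4\sqrt{s/r}\}\qquad\text{for }J_2,$$
$$\mathrm{poly}(k,p,1/\epsilon)\cdot(2p)^{C\lambda^3s/r}\qquad\text{for }J_1 .$$

Neither exponent involves $k$. Once two labels are allowed, neither involves $\epsilon$.

Under $J_1$ or $J_2$, only $O(s)$ classes can ever win, so sets of size $O(s)$ are easy to learn for an elementary reason. The spectral penalty has no such limitation. For instance, Zhang et al. (2018) consider classes with disjoint groups of signature variables. If the $w_j$ have disjoint supports and squared norm $s$, then $J_2=ks$ but $J_*=s$. The next theorem shows that a bounded set size still suffices as $k$ diverges.

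**Theorem 2.** *With $R=3r$ and $n\ge(3kr/\epsilon)^2$, the method satisfies*
$$\mathrm{pr}\{Y\notin\hat S(X)\}\le\inf_{J_*(W)\le s}\mathrm{pr}\{t_Y(X)<\sqrt{s/r}\}+\epsilon. \tag{4}$$
*In particular, for $J_*$ it learns with $r$ labels in time $\mathrm{poly}(k,p,r,1/\epsilon)$ whenever*
$$\sqrt{s/r}+\sqrt{s/(k-1)}\le1 .$$

Thus $r\ge4s$ always suffices, because either $k-1\ge r$ or all classes can be reported. When $k/s\to\infty$, the requirement becomes $r\ge\{1+o(1)\}s$.

Inequality (4) also compares $\hat S$ with set-valued rules. The thresholding rule $\{j:t_j(x)\ge\sqrt{s/r}\}$ is of the kind used by Zhang et al. (2018), and it has at most $r$ elements. One polynomial-time computation matches the coverage of all such rules with the same bound on size.

### 5.2 Optimality among Convex Methods

The proofs of Theorems 1 and 2 give successful convex methods, with loss $\ell_r/\sqrt k$ and size at most $CkR/\epsilon$. The next theorem shows that no other loss, kernel or decoding rule does substantially better.

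**Theorem 3.** *Let $r\le s$, $0<\kappa\le1/20$ and $p\ge(s/\kappa)^C$. Put $m=\lceil\log_2(10r)\rceil$. Suppose that a convex method of size $\Gamma$ succeeds.*

*(a) For $J_2$ and $k\ge20r$,*
$$\Gamma\ge\tfrac12\,2^{D/2},\qquad D=\Big\lfloor\frac{\sqrt{s/r}}{400m^2}\Big\rfloor .$$

*(b) For $J_1$ and $k\ge20r$,*
$$\Gamma\ge\tfrac12\,p^{D/8},\qquad D=\Big\lfloor\frac{s/r}{1000m^2}\Big\rfloor .$$

*(c) For $J_*$, if $r\le(1-10\kappa)s$, $k\ge s/\kappa^2$ and $\epsilon\le\kappa^3/4$, then*
$$\Gamma\ge\tfrac12\exp(\kappa D/4),\qquad D=\lfloor\kappa s^{1/6}/3\rfloor .$$

Parts (a) and (b) match the exponents of Theorem 1 up to logarithmic factors. Their proof exhibits a large failure: $\mathrm{OPT}\le0.1$, while a near-minimizer of the surrogate risk has error at least $0.9$.

Part (c) and Theorem 2 show that the spectral case has an abrupt transition. Lowering the set size by any fixed fraction below $s$ raises the cost from polynomial to exponential in a power of $s$.

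Moment matching has been used against binary linear methods by Daniely et al. (2014) and Dagan and Feldman (2020). Our use of hidden coordinates in (b) is a form of the pattern matrix argument of Sherstov (2011).

### 5.3 Lower Bounds for Arbitrary Algorithms

**Theorem 4.** *Fix $c\in(0,1/2)$, take $\epsilon=1/s$, and let the penalty be $J_2$ or $J_*$.*

*(a) Under the lattice assumption, no algorithm learns with $\lfloor s^{1-c}\rfloor$ labels in time $\mathrm{poly}(s,k,p)$.*

*(b) An algorithm that learns with one label in time $\exp(s^{1/2-c})\,\mathrm{poly}(k,p)$ would solve $\mathrm{CLWE}_{1/N}$ in time $\exp\{O(N^{1-2c})\}$.*

By Theorem 2 and part (a), the best exponent of $s$ in the set size of a polynomial-time learner is exactly one. If CLWE requires time $\exp\{N^{1-o(1)}\}$, part (b) shows that the saving in Theorem 1 is due to the refine option. For any fixed $a\in(0,1)$, no single-label algorithm is then as fast as our method with $r=s^a$.

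Reductions from lattice problems to binary agnostic learning were developed by Tiegel (2023) and by Diakonikolas, Kane and Ren (2023). Part (b) is a margin version of their argument. Part (a) combines several secrets so that the number of classes is almost as large as the penalty.

Finally, a substantially better trade-off for $J_2$, by any algorithm, would have consequences for two classes.

**Proposition 3.** *Let $m=\lceil\log_2(10r)\rceil$. Suppose that $Y=\pm1$ and that $\mathrm{pr}(Y\langle w,X\rangle<1)\le1/(10m)$ for some $w$ with $\|w\|_2^2\le s/(20rm^2)$. Then one call to a procedure that learns with $r$ labels, for $J_2$ and $\epsilon=0.1$, yields a randomized binary classifier with expected error at most $1/2-0.7/m$.*

We know of no algorithm for this binary task with cost $\exp(\|w\|_2^{1-c})$.

## 6 Conclusion

The refine option can be exchanged for computation without accepting a larger error. For the $L_1$ and $L_2$ penalties, $r$ labels divide the effective penalty by $r$. For the spectral penalty, about $s$ labels make agnostic learning polynomial, however many classes there are.

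The full trade-off is proved optimal only for convex methods whose features are fixed in advance. For unrestricted algorithms, Theorem 4 conditionally settles the exponents at its two ends, and the range between them remains open. The spectral trade-off below $r=s$ is also undetermined. We have not optimized the logarithmic factors or studied the method numerically.

## Appendix

### Proof of Proposition 1

The interval $[0,r)$ contains $r$ points of $\omega+\mathbb Z$, so $|S(q)|\le r$. Since $u_y\le1$, class $y$ is included with probability $u_y$. Finally,
$$1-u_y\le(1-v_y)+\sum_j(v_j-u_j)\le[1-q_y]_++\Big[\sum_jv_j-r\Big]_+\le\ell_r(q,y).\qquad\square$$

### Proof of Proposition 2

Write $\Lambda=\log(2|A|b/\delta)$ and $\delta'=\delta/|A|$.

*Step 1: perturbing the margins.* Put $M_j=\lceil8\pi b_j\rceil$. Let the variables $\Xi_j$ be independent on $[-\pi,\pi]$, with Jackson densities
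$$g_j(\xi)\propto\left\{\frac{\sin(M_j\xi/2)}{\sin(\xi/2)}\right\}^{2v}.$$
The ratio in braces is at least $M_j/2$ when $|\xi|\le1/M_j$. Its absolute value is at most $\pi/|\xi|\le M_j/4$ when $|\xi|\ge1/(2b_j)$. Hence, for an integer $v=O(\Lambda)$,
$$\mathrm{pr}\{|\Xi_j|\ge1/(2b_j)\}\le\pi M_j4^{-v}\le\delta'.$$

Write $t_j=b_j\cos\phi_j$ and set $V_j=b_j\cos(\phi_j+\Xi_j)$. With probability at least $1-\delta$, we have $|V_j-t_j|<1/2$ for all $j$.

The angle $\arccos(V_j/b_j)$ has density $g_j(\theta-\phi_j)+g_j(\theta+\phi_j)$ on $[0,\pi]$. This is an even trigonometric polynomial in $\phi_j$, and so a polynomial in $t_j$ of degree $O(b_j\Lambda)$. Consequently, the probability of any event determined by $(V_j)_{j\in I}$ is a polynomial in $t$ of degree $O(\Lambda\sum_{j\in I}b_j)$.

*Step 2: suppressing large ranks.* For $1\le l\le L=\lfloor\log_2b\rfloor+1$, let
$$A_l=\{j\in A:2^{l-1}\le b_j<2^l\},\qquad k_l=|A_l|.$$
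Put $a=\lceil h/L\rceil$. If $k_l<a$, set $\psi_l=1$ and $d_l=0$. Otherwise set
$$\psi_l(z)=\left[\frac{T_{d_l}\{1+(a-z)/k_l\}}{T_{d_l}(1+a/k_l)}\right]^2,$$
where $T_d$ is the Chebyshev polynomial. Then $\psi_l(0)=1$ and $0\le\psi_l\le1$ on $[0,k_l]$. Since $T_d(1+z)\ge2^{d\sqrt z-1}$ for $0\le z\le1$, we can take $d_l=O(\Lambda\sqrt{k_l/a})$ so that $\psi_l\le\delta'$ on $[a,k_l]$.

Define
$$\rho_{jl}=\#\{i\in A_l:V_i>V_j\},\qquad Q_j(t)=\mathbb E\prod_{l=1}^L\psi_l(\rho_{jl}).$$
Clearly $0\le Q_j\le1$. If $t_y$ exceeds every other coordinate by at least one, then all the $\rho_{yl}$ vanish with probability at least $1-\delta$. Hence $Q_y\ge1-\delta$.

For class $j$, the product is at most $\delta'$ unless $\rho_{jl}\le a-1$ for every $l$. In that case $\sum_l\rho_{jl}\le L(a-1)\le h-1$. The $V_j$ are almost surely distinct, so this happens for at most $h$ classes. Therefore $\sum_jQ_j\le h+\delta$.

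*Step 3: the degree.* Expand the product in the indicators $1\{V_i>V_j\}$. Each term involves $V_j$ and at most $2d_l$ other variables from $A_l$. By Step 1, the degree of $Q_j$ is at most
$$C\Lambda b+C\Lambda^2\sum_l2^l\sqrt{k_l/a}.$$
We have $a\ge h/L$ and $\sum_l4^lk_l\le4\sum_jb_j^2$. By the Cauchy–Schwarz inequality, the last sum is at most $2L(\sum_jb_j^2/h)^{1/2}$. Since $L=O(\Lambda)$, the claim follows. $\square$

### Proof of Theorem 1

Let $\nu\in\{1,2\}$ and fix $W$ with $J_\nu(W)\le s$. Then $|t_j(x)|\le\|w_j\|_\nu$ on the domain.

Call a class *active* if it wins somewhere. At most one active class has $\|w_j\|_\nu<1/2$, since two such margins differ by less than one. With $b_j=\max(1,\|w_j\|_\nu)$, it follows that
$$\sum_{j\text{ active}}b_j^\nu\le4s+1\le5s .$$

Set $q_j=0$ for inactive classes. Put $g=\lfloor(r-1)/2\rfloor$ and set $q_j=1$ for the $g$ active classes with largest $b_j$, or for all active classes if there are fewer. Let $A$ be the set of remaining active classes. Since $g+1\ge r/2$,
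$$\max_{j\in A}b_j\le b:=(10s/r)^{1/\nu},\qquad\sum_{j\in A}b_j^2\le5s\,b^{2-\nu}=rb^2/2 .$$
If $A$ is nonempty, apply Proposition 2 with $h=\max(1,r-g-1)\ge r/3$, as follows.

- If $r\ge2$, take $\delta=1/(h+2)$ and $q_j(x)=Q_j\{t(x)\}/(1-\delta)$. These functions sum to at most $(h+\delta)/(1-\delta)=h+1=r-g$, so (2) holds.
- If $r=1$, take $\delta=\epsilon/4$ and $q_j(x)=Q_j\{t(x)\}$.

In both cases $0\le q_j\le2$, the degree is at most $D=O(b\lambda^3)$, and
$$\ell_r\{q(x),y\}\le1\{y\text{ does not win at }x\}+\epsilon/2. \tag{5}$$

It remains to bound $\|q_j\|_{\mathcal H}$. For $J_2$, the function $q_j$ depends on $d\le5s$ orthonormal coordinates, which span the active $w_j$. For $J_1$, use the $d=p$ coordinates of $x/\sqrt p$. In either case $|q_j|\le2$ on $[-d^{-1/2},d^{-1/2}]^d$.

Expand $q_j$ in products of Chebyshev polynomials on this cube. There are at most $(d+1)^D$ terms. By orthogonality, each coefficient is at most $2^{D+1}$ in absolute value. The monomial coefficients of each product have absolute sum at most $(3\sqrt d)^D$. Thus $\|q_j\|_{\mathcal H}\le(2d)^{CD}$.

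Take $R=(10s)^{CD}$ for $J_2$ and $R=(2p)^{CD}$ for $J_1$, and let $n=\lceil(2kR/\epsilon)^2\rceil$. Combining (3) and (5), and taking the infimum over $W$, proves the theorem. $\square$

### Proof of Theorem 2

For $J_*(W)\le s$, put $q_j=(r/s)\,t_j^2$. These functions are nonnegative and sum to at most $r$. Also $q_y\ge1$ when $t_y\ge\sqrt{s/r}$. Since $\|w_j\|_2^2\le s$, we have $\|q_j\|_{\mathcal H}\le2^{3/2}r\le3r$. Now (3) gives (4).

Among any $k-1$ margins, one has square at most $s/(k-1)$. A winning class therefore has $t_y\ge1-\sqrt{s/(k-1)}$. This proves the second claim. $\square$

### Proof of Theorem 3

We first show how distributions with equal moments defeat a convex method.

**Lemma 1.** *Let $k_0\le k$, and let $\nu_1,\dots,\nu_{k_0}$ be distributions on $\mathbb R^d$ with the same moments up to degree $D$. Draw $Y$ uniformly from $\{1,\dots,k_0\}$ and $z$ from $\nu_Y$. Suppose that a $k\times d$ matrix $V$ satisfies $J(V)\le(1-\kappa)s$ and*
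$$\mathrm{pr}\Big\{(Vz)_Y\ge1+\kappa+\max_{j\ne Y}(Vz)_j\Big\}\ge\frac r{k_0}+\epsilon+\frac{\kappa^3}4. \tag{6}$$
*If $p\ge(sd/\kappa)^C$, every successful convex method obeys the following bounds.*

*(i) For $J_2$ or $J_*$, if $\|z\|_2\le\theta<1$ always, then $\Gamma\ge\theta^{-D/2}/2$.*

*(ii) For $J_1$, if $\|z\|_\infty\le1$ always, then $\Gamma\ge p^{D/8}/2$.*

*Proof.* We generate $X$ from $z$ using a random $p\times d$ matrix $U$.

In case (i), let $U$ and $G\in\mathbb R^p$ have independent standard normal entries. Put
$$\tilde X=Uz+(1-\|z\|_2^2)^{1/2}G,\qquad X=\tilde X/\|\tilde X\|_2,\qquad M=U^T/\sqrt p .$$

In case (ii), let the rows $U_i$ be independent. Each is zero with probability $1-p^{-1/2}$, and otherwise is uniform on the $2d$ signed coordinate vectors. Given $U$ and $z$, let the $X_i=\pm1$ be independent with means $\langle U_i,z\rangle$. Put $M=dU^T/\sqrt p$.

In both cases, Chebyshev's inequality shows that $MX-z\to0$ in probability as $p\to\infty$. Also $MM^T\to I$ in case (i), and each row of $M$ has $L_1$ norm tending to one in case (ii). The relevant variances are $\mathrm{poly}(d)/\sqrt p$ or smaller, uniformly in $z$. So for $p\ge(sd/\kappa)^C$,
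$$\mathrm{pr}\{J(VM)\le s\}\ge\frac45,\qquad\mathrm{pr}\Big\{\|MX-z\|_2>\frac\kappa{2s}\Big\}\le\frac{\kappa^3}{40}.$$
Every row of $V$ has Euclidean norm at most $s$. Use $W=VM$ in the benchmark, and apply (6) and Markov's inequality. With probability at least $3/5$ over $U$,
$$\mathrm{OPT}+\epsilon<1-r/k_0. \tag{7}$$

Next fix $z$ and $z'$, and generate $X$ and $X'$ independently given the same $U$. Averaged over $U$, the vectors $\tilde X,\tilde X'$ in case (i) are standard normal with coordinatewise correlation $\varrho=\langle z,z'\rangle$. In case (ii), $X,X'$ are uniform sign vectors with coordinatewise correlation $\varrho=\langle z,z'\rangle/(d\sqrt p)$. Different coordinates are independent. The Hermite and Fourier expansions, respectively, give
$$\mathbb E\langle\Phi(X),\Phi(X')\rangle=\sum_{l\ge0}c_l\varrho^l,\qquad c_l\ge0,\quad\sum_lc_l\le1,$$
where the $c_l$ do not depend on $z$ or $z'$.

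Put $\mu_j=\mathbb E\{\Phi(X)\mid Y=j,U\}$. Integrate the last identity against $\nu_j-\nu_1$ in both variables. The terms with $l\le D$ vanish, so
$$\mathbb E\|\mu_j-\mu_1\|^2\le4\eta^2,$$
with $\eta=\theta^D$ in case (i) and $\eta=p^{-D/4}$ in case (ii). Hence, with probability at least $1/2$,
$$k_0^{-1}\sum_j\|\mu_j-\mu_1\|\le4\eta .$$
Fix a matrix $U$ for which both this inequality and (7) hold.

For any predictor of the method, Jensen's inequality and the Lipschitz condition give
$$\mathbb E\,L\{a+A\Phi(X),Y\}\ge\frac1{k_0}\sum_jL(a+A\mu_j,j)\ge\mathbb E\,L(a+A\mu_1,Y)-4\Gamma\eta .$$
If $4\Gamma\eta<1/\Gamma$, some constant predictor therefore has excess risk at most $1/\Gamma$. Its error is at least $1-r/k_0$, so by (7) the method does not succeed. Thus $\Gamma\ge\eta^{-1/2}/2$. $\square$

We use two classical facts about polynomials $P$ of degree at most $D$, with $\|P\|$ the supremum norm on $[-H,H]$.

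- Bernstein's inequality gives $|P'|\le2D\|P\|/H$ on $[-H/2,H/2]$.
- Suppose that probability measures $\xi,\xi'$ satisfy $|\int P\,d(\xi'-\xi)|\le2\tau\|P\|$ for all such $P$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\sigma_+-\sigma_-$ on $[-H,H]$ of total variation at most $2\tau$. Then $\xi'+\sigma_-$ and $\xi+\sigma_+$ have equal moments up to degree $D$. In particular, $\sigma_+$ and $\sigma_-$ have the same mass, which is at most $\tau$.

In each part of the theorem we may assume $D\ge1$. Unused classes receive zero rows in $V$.

*Parts (a) and (b).* Put $\gamma=1/(40mD)$ and $H=1$. Then $|P(\gamma)-P(-\gamma)|\le4\gamma D\|P\|$. Apply the second fact to the point masses at $\pm\gamma$ and normalize. We obtain distributions $\alpha_+,\alpha_-$ on $[-1,1]$ with equal moments up to degree $D$, such that
$$\alpha_\pm(\{\pm\gamma\})\ge1-2\gamma D.$$

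Index $k_0=2^m$ classes by $y\in\{\pm1\}^m$, so that $10r\le k_0<20r$. Let $\nu_y=\bigotimes_l\alpha_{y_l}$, and let row $y$ of $V$ be $y/\gamma$. With probability at least $1-2m\gamma D=0.95$, we have $z=\gamma Y$. In that event $(Vz)_Y$ exceeds every other entry by at least two. Since $r/k_0\le0.1$, condition (6) holds.

For (b), we have $J_1(V)=k_0m/\gamma\le800rm^2D\le0.8s$, and Lemma 1(ii) applies.

For (a), divide $z$ by $2\sqrt m$ and multiply $V$ by the same number. Then $\|z\|_2\le1/2$ and
$$J_2(V)=4k_0m^2/\gamma^2\le128000\,rm^4D^2\le0.8s .$$
Lemma 1(i) applies with $\theta=1/2$.

*Part (c).* The idea is to spread the spectral budget thinly over all classes. For the observed class, the same variance is then concentrated in a rare margin just above one. Put
$$d=k_0=\lceil s/\kappa^2\rceil,\qquad\zeta^2=(1-3\kappa)s/k_0\le\kappa^2,\qquad H=\sqrt{\kappa s}.$$
The assumption $D\ge1$ implies $H\ge16$.

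Let $\xi$ be uniform on $\{\pm\zeta\}$. Let $\xi'$ be the two-point distribution with mean zero, variance $\zeta^2$ and an atom at $1+2\kappa$. That atom has mass
$$\frac{\zeta^2}{(1+2\kappa)^2+\zeta^2}\ge\frac{\zeta^2}{1+5\kappa}.$$
Both distributions are supported in $[-2,2]$, and their first two moments agree. Three applications of Bernstein's inequality give $|P'''|\le64(D/H)^3\|P\|$ on $[-2,2]$. By Taylor's theorem,
$$\Big|\int P\,d(\xi'-\xi)\Big|\le44\,\zeta^2(D/H)^3\|P\|.$$
Let $\sigma_\pm$ be the measures given by the second fact. Their common mass is at most $22\zeta^2(D/H)^3\le\kappa/k_0$.

For a measure $\alpha$ on the line, let $[\alpha]_i$ be the product measure with $\alpha$ in coordinate $i$ and $\xi$ in the other $k_0-1$ coordinates. Given $Y=j$, draw $t\in\mathbb R^{k_0}$ from the normalization of
$$[\xi'+\sigma_-]_j+\sum_{i\ne j}[\sigma_+]_i .$$
Up to degree $D$, this measure has the moments of $\xi^{\otimes k_0}+\sum_i[\sigma_+]_i$, which do not depend on $j$. Its total mass is at most $1+\kappa$.

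Consider the event that $t_Y=1+2\kappa$ and all other coordinates are $\pm\zeta$. Its probability is at least
$$\frac{1-3\kappa}{(1+5\kappa)(1+\kappa)}\cdot\frac s{k_0}\ge(1-9\kappa)\frac s{k_0}\ge\frac r{k_0}+\frac{\kappa^3}2 .$$
On this event, $t_Y$ exceeds every other coordinate by at least $1+\kappa$.

Finally, $\|t\|_2^2\le H^2+k_0\zeta^2=(1-2\kappa)s$ always. Take $z=t/\sqrt{(1-\kappa)s}$ and $V=\sqrt{(1-\kappa)s}\,I$. Then (6) holds, $J_*(V)=(1-\kappa)s$ and $\|z\|_2^2\le1-\kappa$. Lemma 1(i) gives
$$\Gamma\ge\tfrac12(1-\kappa)^{-D/4}\ge\tfrac12\exp(\kappa D/4).\qquad\square$$

### Proof of Theorem 4

Since $J_*\le J_2$, it suffices to treat $J_2$.

*Part (a).* Fix an integer $m$, to be chosen in terms of $c$. Put $M=N^m$ and $\beta=1/(10M)$. Take $m$ independent CLWE sources with secrets $u_1,\dots,u_m$. From one observation $(G_l,Z_l)$ of each, form
$$X=\frac{(1,G_1,\dots,G_m)}{\sqrt{2mN}},\qquad Y=(\lfloor MZ_1\rfloor,\dots,\lfloor MZ_m\rfloor).$$
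Replace $X$ by zero if its norm exceeds one, an event of probability $\exp\{-\Omega(N)\}$. There are $k=N^{m^2}$ classes.

The variables $T_l=2\sqrt N\langle u_l,G_l\rangle$ have density
$$\varphi(t)=(2\sqrt N)^{-1}\exp\{-\pi t^2/(4N)\}.$$
Consider the margins
$$t_y=2\sum_l\Big\{(MT_l)^2-\big(MT_l-y_l-\tfrac12\big)^2\Big\}.$$
They are linear in $X$, with $\|w_y\|_2^2=O_m(M^4N^2)$. We may therefore take $s=C_mN^{m^2+4m+2}$.

Suppose that $MT_l\in[y_l+1/4,\,y_l+3/4]$ and $|E_l|<1/(4M)$ for every $l$, where $y$ is some class. Then $Y=y$, and this class wins because $2(9/16-1/16)=1$. For each $l$, the permitted values of $T_l$ make up half of $[0,1]$, and the condition on $E_l$ has probability at least $0.97$. Thus, for large $N$,
$$1-\mathrm{OPT}\ge a:=\tfrac12(10\sqrt N)^{-m}.$$

Choose $m$ so that $(1-c)(m^2+4m+2)<m^2-m/2$. For large $N$, we then have $r/k\le a/4$ and $\epsilon\le a/2$.

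Run the learner, and accept if its set contains the label of a fresh observation. With $m$ CLWE sources, the acceptance probability is at least $a/2$. With $m$ null sources, the label is uniform and independent of everything else, so the probability is at most $r/k\le a/4$.

Given one unknown source, place it in a uniformly random position. Simulate CLWE sources before that position and null sources after it. By telescoping, the acceptance probabilities for the two kinds of unknown source differ by at least $a/(4m)$, which is inverse polynomial in $N$.

A fresh random rotation of the vectors $G$ makes the secret uniform again, so the experiment can be repeated independently. We compare its acceptance frequency with that of a simulated null source. This solves $\mathrm{CLWE}_\beta$ in polynomial time, contrary to the lattice assumption.

*Part (b).* Use the same data with $m=1$, $M=2$ and $\beta=1/N$. Give classes $0$ and $1$ the margins $50T$ and $-50T$. We may take $s=\Theta(N^2)$.

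Let $\chi$ be the 1-periodic function equal to $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Without the noise $E$, the sign of $T$ predicts the label with probability
$$\frac12+\int_0^\infty\varphi\chi=\frac12+\frac{\varphi(0)}4+O(1/N).$$
The equality follows from two integrations by parts, since the primitive $\int_0^t\chi$ is periodic with mean $1/4$ and $\int|\varphi''|=O(1/N)$.

The noise changes the label with probability $O(1/N)$. The margin requirement excludes only $|T|<0.01$, which has probability at most $\varphi(0)/50$. Hence $\mathrm{OPT}\le1/2-\Omega(N^{-1/2})$. Under the null source, every single-label rule has error at least $1/2$. As in (a), polynomially many calls to the learner distinguish the sources, and each call costs $\exp\{O(N^{1-2c})\}$. $\square$

### Proof of Proposition 3

Combine $m$ independent binary observations into the covariate $(X_1,\dots,X_m)/\sqrt m$ and the label $(Y_1,\dots,Y_m)$. The margins $t_y=\sum_ly_l\langle w,X_l\rangle$ have penalty $2^mm^2\|w\|_2^2\le s$. A union bound gives $\mathrm{OPT}\le0.1$.

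Let $\pi_l$ be the coverage of the learned set when the first $l$ labels are genuine and the others are independent random signs. Then $\pi_m\ge0.8$ and $\pi_0\le r2^{-m}\le0.1$.

Now use the predictor of Yao (1982). Put the test covariate in a uniformly random position $l$, with a random sign $v$ as its label. Fill the earlier positions with fresh labeled observations, and the later ones with fresh covariates and random signs. Predict $v$ if the resulting label vector is in the learned set, and $-v$ otherwise. Given $l$, the accuracy is $1/2+\pi_l-\pi_{l-1}$. Averaging over $l$ completes the proof. $\square$
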